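# Random Matrices with a Direction in a Magnetic Flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix model of a small disordered sample with an imaginary vector potential $\mathbf h$, a real vector potential $\mathbf A$ and an imaginary scalar potential is considered. It is an $N\times N$ matrix of the Gaussian orthogonal ensemble plus non-random terms whose operator norms vanish, and whose Hilbert–Schmidt scalar products converge, as $N\to\infty$. The weak limit of the mean density of complex eigenvalues is calculated throughout the crossover between Efetov's orthogonal and unitary cases. It is linear in the squared cosine of the angle between $\mathbf h$ and $\mathbf A$ and is broadest when they are parallel. Without the scalar potential, a weak flux turns the $\delta$-function of real eigenvalues into a peak with inverse cubic tails. The shape of this peak is the distribution of the imaginary currents carried by the real levels. For the current along $\mathbf h$, centered and scaled, it equals $\frac12(1+j^2)^{-3/2}$ at every strength of the weak non-Hermiticity.

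## I. Introduction

Hatano and Nelson [1] described the depinning of flux lines by a random Hamiltonian with a constant imaginary vector potential $\mathbf h$. Efetov [2] mapped this problem onto a supermatrix $\sigma$-model and solved its zero-dimensional version in two cases. With time reversal symmetry, a fraction $\int_0^1e^{-a^2t^2}dt$ of the eigenvalues is exactly real, where $a\propto|\mathbf h|$. When this symmetry is completely broken by a real vector potential $\mathbf A$, the density is smooth and coincides with that of Ref. [3].

The $\sigma$-model of Ref. [2] contains both vectors, and they enter in different ways. This suggests a question. *How does a magnetic flux dissolve the real eigenvalues, and does it matter whether $\mathbf A$ points along $\mathbf h$ or across it?*

The closest study is that of Fyodorov, Khoruzhenko and Sommers [4]. They obtained a supermatrix integral for a three-parameter family of weakly non-Hermitian matrices and evaluated it in the same two cases. Their perturbations are mutually independent, which removes the term $\mathbf h\cdot\mathbf A$. A third case, that of complex symmetric matrices, was solved in Ref. [5]. Rigorous results exist for the real ensemble [6,7], including the condition numbers of its real eigenvalues [8], and for universality in the unitary case [9]. Crossovers from real to complex matrices [10] and from complex symmetric to general matrices [11] were recently calculated at strong non-Hermiticity. I have not found a formula for the crossover at weak non-Hermiticity, or a discussion of the angle.

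The goal of this article is to obtain this formula with a proof. The disorder is represented by the Gaussian orthogonal ensemble (GOE), and the potentials by non-random matrices that are weak in the sense of Eq. (2.2) below. There are two main results.

Theorem 1 gives the limiting density for all four parameters of the model. At right angles it covers the whole family of Ref. [4]. Without the scalar potential it reduces to error functions. The angle enters through the second derivative of a positive function, so turning $\mathbf A$ towards $\mathbf h$ always broadens the spectrum.

Theorem 2 gives the profile into which a weak flux spreads the $\delta$-function, and with it the distribution of the imaginary currents of the real levels. The current along $\mathbf h$ obeys the Zakrzewski–Delande law [12–14]. This law was found for level curvatures of Hermitian matrices, which corresponds to $a\to0$. It turns out to be exact for every $a$, even when most levels have left the real axis.

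The eigenvalues are counted together with their eigenvectors by the Kac–Rice formula. This idea is due to Sommers and Iida [15] and Fyodorov [10]. The determinant that appears is averaged with anticommuting variables, as in Ref. [8].

Section II introduces the model. Section III reduces the density to a finite-dimensional integral. Section IV treats a finite flux and Section V a weak one. Section VI discusses the results, and the average of the determinant is calculated in the Appendix.

## II. The model and its basic properties

The part of the operator $(-i\nabla+i\mathbf h-\mathbf A)^2/2m$ that is linear in the potentials equals $(\mathbf h+i\mathbf A)\cdot\nabla/m$, and $\nabla$ is real and antisymmetric. We therefore consider the $N\times N$ matrix

$$H=S+K,\qquad K=V+iW+iU. \tag{2.1}$$

Here $S$ is a GOE matrix with $\langle S_{ij}^2\rangle=(1+\delta_{ij})/N$. The other matrices are real and non-random. The matrices $V$ and $W$ are antisymmetric and represent $\mathbf h$ and $\mathbf A$. The matrix $U$ is symmetric and traceless and represents inhomogeneous absorption. It is assumed throughout that, as $N\to\infty$,

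$$\begin{gathered}\|V\|,\ \|W\|,\ \|U\|\to0,\\ \operatorname{Tr}V^TV\to\alpha,\quad \operatorname{Tr}W^TW\to\beta,\quad \operatorname{Tr}U^2\to\gamma,\quad \operatorname{Tr}V^TW\to\eta=\sqrt{\alpha\beta}\cos\vartheta,\end{gathered} \tag{2.2}$$

where $\|\cdot\|$ is the operator norm and the limits are finite.

For example, let $\nabla$ be the symmetric difference on a periodic cubic lattice of $N$ sites. Take $V=\mathbf h\cdot\nabla$ and $W=\mathbf A\cdot\nabla$ with $\mathbf h,\mathbf A$ proportional to $N^{-1/2}$. Then $\vartheta$ is the angle between the two vectors. Random perturbations that are independent of $S$ and satisfy Eq. (2.2) in probability are included by conditioning.

For $|\epsilon|<2$ put $\sigma=\sqrt{1-\epsilon^2/4}$, so that $\nu=\sigma/\pi$ is the semicircle density. The local parameters are

$$\begin{gathered}a^2=2\sigma^2\alpha,\quad b^2=2\sigma^2\beta,\quad c^2=2\sigma^2\gamma,\quad d=2\sigma^2\eta=ab\cos\vartheta,\\ M=a^2+b^2,\qquad \Lambda=b^2+c^2 .\end{gathered} \tag{2.3}$$

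An eigenvalue $z=\epsilon+iy$ is described by $\epsilon$ and

$$x=2\sigma(Ny+\epsilon\eta). \tag{2.4}$$

For $\eta=0$, the quantities $a$ and $x$ are those of Ref. [2]. The term $\epsilon\eta$ compensates a small rotation of the whole spectrum. Below, sums over eigenvalues include only those with $|\epsilon_k|<2$, and a *test function* is a bounded continuous function on $(-2,2)\times\mathbb R$.

The spectrum of $H$ is simple with probability one, because its discriminant is a non-zero polynomial in $S$.

## III. Derivation of an integral for the density

### A. Counting the eigenvectors

The unit eigenvectors of $H$ are the zeros of the Gaussian field $r\mapsto(1-rr^*)Hr$ on the complex projective space, whose volume is $\pi^{N-1}/(N-1)!$. The derivative of the field at a zero is $H'-z$, where $H'$ is the compression of $H$ to $r^\perp$. The real Jacobian is therefore $|\det(H'-z)|^2$.

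We use the Kac–Rice formula with weights (Ref. [16], Theorems 6.2 and 6.4). It applies to a smooth Gaussian field that has a non-degenerate law at each point and almost surely no degenerate zeros. The mean weighted number of zeros is the integral of the probability density of the field at $0$, multiplied by the conditional mean of the weight times the absolute Jacobian.

After a choice of phase, every unit vector has the form

$$r=\cos\theta\,e_1+i\sin\theta\,e_2,\qquad \varrho=\cos2\theta,\quad\kappa=\sin2\theta,\quad u=\kappa^{-2}, \tag{3.1}$$

with real orthonormal $e_1,e_2$ and $0\le\theta\le\pi/4$. Real vectors have $u=\infty$. We apply the formula on the open set $u<\infty$.

For uniform $r$, the pair $(e_1,e_2)$ can be taken Haar distributed and independent of $\theta$, and $\kappa$ has density $(N-1)\kappa^{N-2}$. Indeed, the Gram matrix of the real and imaginary parts of a Gaussian vector has eigenvalue density proportional to $(l_1-l_2)(l_1l_2)^{(N-3)/2}e^{-(l_1+l_2)/2}$, and $\varrho=(l_1-l_2)/(l_1+l_2)$.

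Complete $e_1,e_2$ to a real orthonormal basis, and put

$$\ell=-i\sin\theta\,e_1+\cos\theta\,e_2,\qquad L=W+U,\qquad S_\pm=\tfrac12(S_{11}\pm S_{22}),\qquad U_\pm=\tfrac12(U_{11}\pm U_{22}).$$

In the orthonormal basis $r,\bar\ell,e_3,\dots,e_N$ the equation $Hr=zr$ reads

$$\begin{gathered}S_++\varrho S_-+i(U_++\varrho U_-)-i\kappa(V_{21}+iW_{21})=z,\\ S_{12}-i\kappa S_-+i(U_{12}-i\kappa U_-)+\varrho(V_{21}+iW_{21})=0,\\ S_{k1}=-V_{k1}+\tan\theta\,L_{k2},\qquad S_{k2}=-V_{k2}-\cot\theta\,L_{k1}\qquad(k\ge3).\end{gathered} \tag{3.2}$$

In particular, $y=Y/N$ and $S_+=\epsilon-Z/N$, where

$$Y=N(U_++\varrho U_--\kappa V_{21}),\qquad Z=\frac N\kappa(W_{21}+\varrho U_{12}). \tag{3.3}$$

We also write $X=NU_+$.

For given $r$ and $\epsilon$, Eqs. (3.2) fix the $2N-1$ variables $S_\pm,S_{12},S_{k1},S_{k2}$, which are independent with variance $1/N$. The affine map from these variables to $(\operatorname{Re}r^*Hr,\,(1-rr^*)Hr)$ has Jacobian $\kappa(\kappa/2)^{N-2}$. Hence the field is non-degenerate for $u<\infty$. The remaining block $S'$ of $S$, of size $n=N-2$, is not affected by the conditioning.

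Let $\mathcal E$ be the sum of the squares of the $2N-1$ fixed values. Collecting the factors, we obtain the exact formula

$$\frac1N\Big\langle\sum_{u_k<\infty}f(\epsilon_k,x_k)\Big\rangle=\frac{N^{N-3/2}}{4\sqrt{2\pi}\,(N-2)!}\int_{-2}^2d\epsilon\int_1^\infty\frac{du}u\,\mathsf E\Big[f\,e^{-N\mathcal E/2}\big\langle|\det(H'-z)|^2\big\rangle_{S'}\Big], \tag{3.4}$$

where $\mathsf E$ averages over $(e_1,e_2)$. The prefactor is asymptotic to $e^N/8\pi$.

The matrix in the determinant is

$$H'-z=\begin{pmatrix}m&q^T\\p&S'-\epsilon+B\end{pmatrix},\qquad B=K'-iy, \tag{3.5}$$

where $K'$ is the lower $n\times n$ block of $K$. The corner $m$ equals $H_{11}+H_{22}-2z$. To find the border, use

$$H\bar r=\bar z\bar r+2iL\bar r,\qquad \bar\ell=\frac i\kappa(\bar r-\varrho r),\qquad H^T=H-2(V+iW).$$

With $\perp$ denoting the components $k\ge3$, these relations give

$$Nm=-2Z+2i(X-Y),\qquad p=-\frac2\kappa(L\bar r)_\perp,\qquad q=\varrho p-2\big((V+iW)\ell\big)_\perp. \tag{3.6}$$

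### B. The limit of large $N$

Fix $\epsilon$ and $u$, and generate $e_1,e_2$ by orthonormalizing two standard Gaussian vectors $\xi_1,\xi_2$. If $C$ is one of $V,W,U$, then $NC_{ik}-\xi_i^TC\xi_k\to0$ in probability for $i,k\le2$. Any linear combination of these quadratic forms is centered and has a matrix of vanishing operator norm. By diagonalization and Lindeberg's theorem it is asymptotically normal.

Put $\lambda=\beta+\gamma$ and $\omega=\beta+\lambda(u-1)$. It follows that $(X,Y,Z)$ tends in law to a centered Gaussian vector with

$$\begin{gathered}\mathsf EX^2=\mathsf EXY=\gamma,\qquad \mathsf EY^2=\gamma(1+\varrho^2)+\alpha\kappa^2,\\ \mathsf EZ^2=\omega,\qquad \mathsf EYZ=-\eta,\qquad \mathsf EXZ=0.\end{gathered} \tag{3.7}$$

For two such matrices $C,C'$ we also have $N(Ce_i)_\perp^T(C'e_k)_\perp-\delta_{ik}\operatorname{Tr}C^TC'\to0$ in probability, because the Hilbert–Schmidt norm of $C^TC'$ tends to zero. Now $r^Tr=\varrho$, $\ell^Tr=0$, $\ell^T\bar r=-i\kappa$ and $\tan^2\theta+\cot^2\theta=4u-2$. Therefore, up to errors that vanish in probability,

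$$\begin{gathered}N|p|^2=4\lambda u,\qquad N|q|^2=4[\lambda(u-1)+\alpha+\beta],\\ Np^*q=4\lambda u\varrho,\qquad Nq^Tp=4(\omega-i\eta),\\ N\mathcal E/2=N\epsilon^2/2-\epsilon Z+\alpha+(2u-1)\lambda .\end{gathered} \tag{3.8}$$

Deleting two rows and columns changes the quadratic traces of $K$ by $O(\|K\|^2)$. With the same accuracy,

$$\begin{gathered}\operatorname{Tr}B=-iY,\qquad \operatorname{Tr}B^2=\beta-\alpha-\gamma-2i\eta,\\ \operatorname{Tr}BB^*=\alpha+\beta+\gamma,\qquad \operatorname{Tr}B\bar B=\gamma-\alpha-\beta.\end{gathered} \tag{3.9}$$

The following statement is proved in the Appendix.

**Lemma.** *Fix $|\epsilon|<2$. Suppose that $\|B\|\to0$ and that $\operatorname{Tr}B$, $\operatorname{Tr}BB^*$, $Nm$, $N|p|^2$ and $N|q|^2$ stay bounded. Then the matrix (3.5) satisfies*

$$e^{N-N\epsilon^2/2}\big\langle|\det(H'-z)|^2\big\rangle_{S'}=\sigma^3\int_{\mathcal D}e^{\Xi}\,N^2\mathcal B\,dt\,ds+o(1). \tag{3.10}$$

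*Here $s'=1-t^2-s$, $\mathcal D=\{s\ge0,\ s'\ge0\}$, $g=-\epsilon/2+i\sigma t$, and*

$$\begin{aligned}\Xi&=\operatorname{Re}(2g\operatorname{Tr}B-g^2\operatorname{Tr}B^2)+\sigma^2(s'\operatorname{Tr}BB^*+s\operatorname{Tr}B\bar B),\\ \mathcal B&=|m-g\,q^Tp|^2+\sigma^2(s'|p|^2|q|^2+s|p^*q|^2).\end{aligned}$$

Substitution of Eq. (3.9) gives

$$\Xi=xt-(a^2+c^2)t^2-Ms+\alpha+\lambda-\epsilon^2\beta/2 .$$

The factor $e^{\epsilon Z}$ from Eq. (3.8) can be absorbed in the limiting Gaussian law. It contributes $e^{\epsilon^2\omega/2}$, shifts $Z$ by $\epsilon\omega$ and shifts $Y$ by $-\epsilon\eta$. The constants in the exponent then add up to $-\Lambda(u-1)$. The variables $x$, $x_1=2\sigma X$ and $x_2=2\sigma(Z-\epsilon\omega)$ become centered Gaussians with

$$\begin{gathered}\mathsf Ex^2=2\Sigma,\quad \mathsf Ex_1^2=\mathsf Exx_1=2c^2,\quad \mathsf Ex_2^2=2\Omega,\quad \mathsf Exx_2=-2d,\quad \mathsf Ex_1x_2=0,\\ \Sigma=c^2(2-1/u)+a^2/u,\qquad \Omega=b^2+\Lambda(u-1).\end{gathered} \tag{3.11}$$

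By Eqs. (3.6) and (3.8), the quantity $\sigma^2N^2\mathcal B$ becomes

$$\mathcal R=(x-x_1+2t\Omega)^2+(x_2+2td)^2+4\Lambda u\big[\Lambda(u-1)(1-t^2)+Ms'\big]. \tag{3.12}$$

The Lemma holds along every admissible sequence, and its data are tight. Thus, at each $(\epsilon,u)$, the random integrand of Eq. (3.4) together with its prefactor converges in law. For a test function $f\ge0$, Fatou's lemma gives

$$\liminf_{N\to\infty}\frac1N\Big\langle\sum_k f(\epsilon_k,x_k)\Big\rangle\ge\int_{-2}^2\nu\,d\epsilon\int_1^\infty\frac{du}{8u}\,e^{-\Lambda(u-1)}\int_{\mathcal D}dt\,ds\;e^{-(a^2+c^2)t^2-Ms}\,\mathsf E\big[f\,e^{xt}\mathcal R\big]. \tag{3.13}$$

The inequality remains true if the sum is restricted to $u_k\le u_N^{\max}$, for any sequence $u_N^{\max}\to\infty$.

## IV. Density of complex eigenvalues: finite flux

To turn Eq. (3.13) into an equality, it suffices to show that its right side accounts for all eigenvalues. Put

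$$G(t)=\int_0^{1-t^2}e^{-Ms}ds .$$

Then

$$G(\pm1)=0,\qquad G'=-2t(1-MG),\qquad\int_0^{1-t^2}Ms'e^{-Ms}ds=1-t^2-G. \tag{4.1}$$

Let $\mu=c^2-a^2$ and $\Gamma=\Sigma-c^2+\Omega=\Lambda u-\mu/u$, and take $f=1$. The factor $e^{xt}$ contributes $e^{\Sigma t^2}$, shifts $x-x_1$ by $2t(\Sigma-c^2)$ and shifts $x_2$ by $-2td$. The density of $u$ on the right side of Eq. (3.13) is therefore

$$\frac{e^{-\Lambda(u-1)}}{8u}\int_{-1}^1e^{\mu(1-1/u)t^2}\Big\{G\big[4t^2\Gamma^2+2\Gamma+4\Lambda^2u(u-1)(1-t^2)-4\Lambda u\big]+4\Lambda u(1-t^2)\Big\}dt. \tag{4.2}$$

This expression equals $-\Theta'(u)$, where

$$\Theta(u)=\tfrac12e^{-\Lambda(u-1)}\int_{-1}^1e^{\mu(1-1/u)t^2}\big[1+\Lambda(u-1)G(t)\big]dt. \tag{4.3}$$

Indeed, adding $\Theta'(u)$ to Eq. (4.2) leaves

$$\frac{\Gamma}{4u}e^{-\Lambda(u-1)}\int_{-1}^1e^{\mu(1-1/u)t^2}\big[G+2(\Lambda-\mu/u)t^2G-2t^2\big]dt .$$

By Eq. (4.1) and the relation $M+\mu=\Lambda$, the integrand is the $t$-derivative of $tGe^{\mu(1-1/u)t^2}$, so the integral vanishes.

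Introduce $I_k=\int_0^1t^ke^{-a^2t^2}dt$. The total mass at a given energy is

$$\Theta(1)-\Theta(\infty)=\begin{cases}1,&\Lambda>0,\\1-I_0,&\Lambda=0.\end{cases} \tag{4.4}$$

For $\Lambda>0$, apply Eq. (3.13) to both $f$ and $\sup f-f$. Since there are only $N$ eigenvalues, the limit exists and equality holds.

It remains to condition on $x$. Given $x$, the variable $x_1$ has mean $c^2x/\Sigma$ and variance $2c^2(1-c^2/\Sigma)$. The variable $x_2$ has mean $-dx/\Sigma$ and variance $2\Omega-2d^2/\Sigma$. All dependence on $d$ is thus contained in

$$d^2\Big[\Big(2t-\frac x\Sigma\Big)^2-\frac2\Sigma\Big]e^{xt-x^2/4\Sigma}=4d^2\,\partial_x^2\,e^{xt-x^2/4\Sigma}.$$

This proves the first result.

**Theorem 1.** *Assume Eq. (2.2) with $\beta+\gamma>0$ and $\alpha+\gamma>0$. For every test function $f$,*

$$\frac1N\Big\langle\sum_kf(\epsilon_k,x_k)\Big\rangle\to\int_{-2}^2\nu\,d\epsilon\int f(\epsilon,x)P(x)\,dx .$$

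*The probability density $P$ depends on $\epsilon$ through Eq. (2.3) and equals*

$$P(x)=P_\perp(x)+a^2b^2\cos^2\vartheta\;\Upsilon''(x), \tag{4.5}$$

*where*

$$\begin{aligned}P_\perp&=\int_1^\infty du\int_{-1}^1dt\;\mathcal W\,\big\{G\mathcal A+4\Lambda u(1-t^2)\big\},\qquad \Upsilon=4\int_1^\infty du\int_{-1}^1dt\;\mathcal W\,G,\\ \mathcal W&=\frac{1}{8u\sqrt{4\pi\Sigma}}\exp\Big[-\Lambda(u-1)-\frac{x^2}{4\Sigma}+xt-(a^2+c^2)t^2\Big],\\ \mathcal A&=\Big[\Big(1-\frac{c^2}\Sigma\Big)x+2t\Omega\Big]^2+2c^2\Big(1-\frac{c^2}\Sigma\Big)+2\Omega+4\Lambda^2u(u-1)(1-t^2)-4\Lambda u.\end{aligned} \tag{4.6}$$

The functions $P_\perp$ and $\Upsilon$ do not depend on $\vartheta$, and $\Upsilon>0$. For a convex function $\phi$ of polynomial growth, two integrations by parts give

$$\int\phi P\,dx=\int\phi P_\perp dx+a^2b^2\cos^2\vartheta\int\Upsilon\,d\phi' . \tag{4.7}$$

The last integral is non-negative. In particular, for $ab>0$ every absolute moment of $x$ of order at least one increases strictly, and linearly, with $\cos^2\vartheta$.

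The Hamiltonian of Ref. [2] corresponds to $c=0$, when $\Sigma=a^2/u$ and $\Omega=b^2u$. Define

$$\begin{gathered}T_k=\int_{-1}^1t^ke^{xt-a^2t^2}dt,\qquad G_k=\int_{-1}^1t^kG(t)e^{xt-a^2t^2}dt,\\ F(\zeta)=\int_1^\infty\frac{e^{-\zeta u}}{\sqrt u}du=\sqrt{\frac\pi\zeta}\operatorname{erfc}\sqrt\zeta,\qquad \zeta=b^2+\frac{x^2}{4a^2}.\end{gathered}$$

Integration by parts with Eq. (4.1) gives

$$xG_0+2b^2G_1=2T_1,\qquad G_0+xG_1+2b^2G_2=2T_2. \tag{4.8}$$

These identities eliminate $G_1$ and $G_2$. The braces in Eq. (4.6), integrated against $e^{xt-a^2t^2}dt$, become

$$G_0\big[(u-1)(4b^4u-x^2)-4b^2u\big]+2u(xT_1+2b^2T_0).$$

Integrating over $u$, we find

$$\begin{aligned}P(x)=\frac{e^{b^2}}{16\sqrt\pi\,a}\Big\{&G_0\big[4b^4F''+(4b^4+4b^2+x^2)F'+x^2F\big]\\&-2(xT_1+2b^2T_0)F'+4a^2b^2\cos^2\vartheta\,\frac{d^2}{dx^2}(G_0F)\Big\},\end{aligned} \tag{4.9}$$

where primes denote derivatives in $\zeta$. All ingredients are expressible through error functions, and $P$ is smooth for every $b>0$.

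For $b\to\infty$, only the term $-4b^2T_0F'$ survives. It gives the unitary density of Refs. [2,3],

$$P(x)\to\frac{e^{-x^2/4a^2}}{2\sqrt\pi\,a}\int_0^1\cosh(xt)\,e^{-a^2t^2}dt .$$

At $b=c=0$ the same calculation evaluates the right side of Eq. (3.13). Since now $xG_0=2T_1$, its density is

$$P_c(x)=\tfrac12\operatorname{erfc}\Big(\frac{|x|}{2a}\Big)\int_0^1t\sinh(|x|t)\,e^{-a^2t^2}dt. \tag{4.10}$$

This is the continuous part of Efetov's orthogonal density. By Eq. (4.4) its mass is $1-I_0$. The missing mass is the subject of the next Section.

## V. Density of complex eigenvalues: weak flux and currents of real levels

Let $U=0$ and $\alpha,\beta>0$, and consider

$$H=S+V+i\tau W,\qquad 0<\tau=\tau_N\to0, \tag{5.1}$$

with no restriction on the rate. The parameters $\beta,\eta,b,\vartheta$ still refer to $W$. We magnify the imaginary parts by introducing

$$j=\frac{Ny/\tau+\epsilon\eta}{2\sigma\sqrt{\alpha\beta}}. \tag{5.2}$$

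An eigenvalue will be said to be of the first kind if its eigenvector has $u>1/\tau$, including $u=\infty$. Otherwise it is of the second kind.

For the second kind, Eq. (3.13) applies with vanishing flux. The distribution of $(\epsilon,2\sigma Ny)$ is therefore asymptotically bounded below by $\nu P_c$.

For the first kind, substitute $u=v/\tau^2$ in the exact formula (3.4) and fix $v>0$. Then $\varrho\to1$, $X=0$, $Y\to0$, and

$$Y/\tau=-NV_{21}/\sqrt v,\qquad Z=\sqrt v\,NW_{21},\qquad p=-2\sqrt v\,(W\bar r)_\perp,\qquad \tau\cot\theta\to2\sqrt v .$$

No negative power of $\tau$ remains in Eqs. (3.2) and (3.6), so the arguments of Section III B apply. The quantities $N|p|^2$, $Np^*q$ and $Nq^Tp$ tend to $4\beta v$, and $N|q|^2$ tends to $4(\beta v+\alpha)$. Up to vanishing errors,

$$N\mathcal E/2=N\epsilon^2/2-\epsilon Z+\alpha+2\beta v,\qquad \Xi=\alpha-a^2(t^2+s).$$

Put $\Omega=b^2v$ and absorb $e^{\epsilon Z}$ as before. The measure becomes $e^{-\Omega}d\Omega/8\Omega$, and

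$$\mathcal R=x_2^2+4\Omega^2+4a^2\Omega s',\qquad \mathsf Ej^2=\frac1{2\Omega},\quad\mathsf Ex_2^2=2\Omega,\quad\mathsf Ejx_2=-\cos\vartheta,$$

where $j$ and $x_2$ are centered Gaussians. In particular,

$$\mathsf E[x_2^2\,|\,j]=2\Omega\sin^2\vartheta+4\Omega^2j^2\cos^2\vartheta .$$

Taking $t^2+s$ as an integration variable, we also have

$$\int_{\mathcal D}e^{-a^2(t^2+s)}dt\,ds=4I_2,\qquad a^2\int_{\mathcal D}s'e^{-a^2(t^2+s)}dt\,ds=2I_0-6I_2 .$$

By Fatou's lemma, the distribution of $(\epsilon,j)$ for the first kind is asymptotically bounded below by $\nu P_r$, where

$$P_r(j)=\int_0^\infty d\Omega\,\sqrt{\frac\Omega\pi}\,e^{-\Omega(1+j^2)}\Big[I_0-3I_2+I_2\sin^2\vartheta+2I_2\Omega(1+j^2\cos^2\vartheta)\Big]. \tag{5.3}$$

The integral is elementary:

$$P_r(j)=\frac{I_0}{2(1+j^2)^{3/2}}+I_2\sin^2\vartheta\,\frac{1-2j^2}{2(1+j^2)^{5/2}}. \tag{5.4}$$

The second term is a multiple of the second derivative of $(1+j^2)^{-1/2}$, so $P_r$ has mass $I_0$. The two lower bounds thus have total mass one. As in Section IV, both are therefore limits, for all test functions. Since $P_c$ has no atom at zero, the eigenvalues of the second kind escape to $|j|=\infty$.

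The freedom in the choice of $\tau_N$ now lets us pass to the real matrix $S+V$. For each of its real eigenvalues define the current

$$J_k=\frac{d}{d\tau}\,\epsilon_k(S+V+\tau W)\Big|_{\tau=0}. \tag{5.5}$$

Up to normalization, this is the imaginary current of Ref. [1] in the direction represented by $W$.

Fix $N$ and let $\tau\to0$ in Eq. (5.1). Almost surely, $S+V$ has simple spectrum and no eigenvalue at $\pm2$. A real eigenvalue moves to $\epsilon_k+i\tau J_k+O(\tau^2)$. Its eigenvector has $\kappa=O(\tau)$, so it is eventually of the first kind. A non-real eigenvalue has no real eigenvector, so its $u$ stays bounded and it is eventually of the second kind.

By bounded convergence, the mean sum of a test function over the first kind tends to its mean sum over the real eigenvalues, with $y/\tau$ replaced by $J_k$. Choose $\tau_N<1/N$ so that the two mean sums differ by less than one. This proves the second result.

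**Theorem 2.** *Assume Eq. (2.2) with $U=0$ and $\alpha,\beta>0$, and let $P_r$ be given by Eq. (5.4).*

*(i) For the matrix (5.1), with $j_k$ defined by Eq. (5.2), and for every compactly supported test function,*

$$\frac1N\Big\langle\sum_kf(\epsilon_k,j_k)\Big\rangle\to\int_{-2}^2\nu\,d\epsilon\int f(\epsilon,j)P_r(j)\,dj .$$

*(ii) The same limit holds for every test function if the sum runs over the real eigenvalues of $S+V$ and $j_k=(NJ_k+\epsilon_k\eta)/(2\sigma\sqrt{\alpha\beta})$.*

For $W=V$ the current is $J=h\,\partial\epsilon/\partial h$, and $\vartheta=0$. Dividing Eq. (5.4) by the fraction $I_0$ of real levels, we see that

$$j=\frac{NJ/\alpha+\epsilon}{2\sigma}\quad\text{has the limiting density}\quad\frac1{2(1+j^2)^{3/2}}\quad\text{for every }a>0. \tag{5.6}$$

The transverse case provides an independent check. If $V$ and $W$ are independent Gaussian matrices, the current is conditionally Gaussian with variance proportional to $O-1$, where $O$ is the squared condition number of the eigenvalue. For $\vartheta=\pi/2$, Eq. (5.3) is a mixture of Gaussians with the weight $e^{-\Omega}(I_0-2I_2+2I_2\Omega)$. With $\Omega=a^2/(O-1)$, this is the distribution of $O$ in Eq. (16) of Ref. [8]. That argument does not apply to other angles, for which $W$ is correlated with the matrix.

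Finally, let us look at the region between the peak and the continuous part. In Eq. (4.9) let $b\to0$ at fixed $a$, $\vartheta$ and $x/\sqrt b\ne0$. Then $F\sim\sqrt{\pi/\zeta}$, together with its derivatives, while $G_0\to4I_2$ and $T_0\to2I_0$. Using the first identity (4.8), we obtain

$$P(x)\sim\frac{I_2}2|x|+\frac{2a^2b^2(I_0-2I_2\sin^2\vartheta)}{|x|^3}. \tag{5.7}$$

Both terms are positive, because $I_0\ge3I_2$. The linear gap of the orthogonal case thus survives as a dip at $|x|\sim\sqrt b$, where the density is of order $\sqrt b$.

## VI. Discussion

The two densities of Ref. [2] are the end points of the family (4.9), and the way from one to the other depends on the direction of the flux. A weak flux replaces the $\delta$-function by a peak of width $2ab$ in $x$. For fixed $a$, the angle matters at all finite $b>0$ and drops out as $b\to\infty$.

The most unexpected result is Eq. (5.6). For small $a$, the quantity $h^{-1}\partial\epsilon/\partial h$ is a level curvature, whose law is known [12–14]. For large $a$, only a fraction $I_0\simeq\sqrt\pi/2a$ of the levels is real, and their eigenvectors are strongly non-orthogonal [8]. Nevertheless, the limiting law of $h^{-1}\partial\epsilon/\partial h$ among the real levels keeps both its shape and its width. The transverse current does not have this property. Its shape changes with $I_2/I_0$ and approaches Eq. (5.6) as $a\to\infty$.

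The theorems concern the matrix model (2.1). Its equivalence to a diffusive sample rests on the $\sigma$-model arguments of Ref. [2] and has not been proved here. The convergence obtained is that of mean densities integrated against test functions, and correlations between eigenvalues were not studied. The condition $\|U\|\to0$ excludes strong coupling to a few leads.

## VII. Appendix: average of the bordered determinant

### A. Reduction to a six-dimensional integral

Represent the determinant (3.5) and its complex conjugate by integrals over anticommuting variables. After the border variables are integrated out, the $n$-component vectors $\chi_1,\psi_1,\chi_2,\psi_2$ remain, with the integrand

$$\big[m-(\chi_1^Tp)(q^T\psi_1)\big]\big[\bar m-(\chi_2^T\bar p)(\bar q^T\psi_2)\big]\;e^{\chi_1^T(S'-\epsilon+B)\psi_1+\chi_2^T(S'-\epsilon+\bar B)\psi_2}.$$

Averaging replaces the terms with $S'$ in the exponent by

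$$-\frac1{2N}\Big[(\chi_1^T\psi_1)^2+(\chi_2^T\psi_2)^2+2(\chi_1^T\chi_2)(\psi_1^T\psi_2)+2(\chi_1^T\psi_2)(\chi_2^T\psi_1)\Big].$$

Decouple these terms by independent real Gaussians $f_1,f_2$ and complex Gaussians $w_1,w_2$, all with mean square modulus $1/N$. At $B=0$ the exponent becomes $\frac12\Psi^T(Q\otimes1)\Psi$, where $\Psi=(\chi_1,\psi_1,\chi_2,\psi_2)$, $g_k=-\epsilon+if_k$, and

$$Q=\begin{pmatrix}0&g_1&w_1&w_2\\-g_1&0&\bar w_2&-\bar w_1\\-w_1&-\bar w_2&0&g_2\\-w_2&\bar w_1&-g_2&0\end{pmatrix},\qquad \Delta=\operatorname{Pf}Q=g_1g_2+|w_1|^2+|w_2|^2. \tag{7.1}$$

Thus $\langle|\det(H'-z)|^2\rangle_{S'}$ is the Gaussian average of a polynomial $\Pi(Q)$. This polynomial is the Pfaffian of $Q\otimes(0\oplus1_n)$ plus a matrix built from $m,p,q,B$, whose operator norm $\delta_N$ tends to zero. Weyl's inequality for singular values gives, for large $N$ and all $Q$,

$$|\Pi(Q)|\le\big[|\Delta|^2+C\delta_N(1+\|Q\|)^3\big]^{n/2}, \tag{7.2}$$

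with an absolute constant $C$.

Where $Q$ and $Q^{-1}$ are bounded, more is true. At $B=0$ the contractions of

$$\chi_1\psi_1,\quad\chi_2\psi_2,\quad\chi_1\chi_2,\quad\psi_1\psi_2,\quad\chi_1\psi_2,\quad\psi_1\chi_2$$

are diagonal in the vector index. They equal $g_2,\ g_1,\ \bar w_1,\ -w_1,\ \bar w_2,\ w_2$, respectively, divided by $\Delta$. Including $B$ changes the matrix of contractions by $O(\|B\|)$ in operator norm. In the logarithm of the Pfaffian without the border, the terms beyond second order in $B$ sum to $O(\|B\|\operatorname{Tr}BB^*)$. Wick's theorem therefore gives, uniformly on such sets,

$$\Pi=\Delta^n\,e^{\tilde\Xi}\big(\tilde{\mathcal B}+o(N^{-2})\big), \tag{7.3}$$

where

$$\begin{aligned}\tilde\Xi&=\frac{g_2\operatorname{Tr}B+g_1\operatorname{Tr}\bar B}\Delta+\frac{|w_1|^2\operatorname{Tr}BB^*+|w_2|^2\operatorname{Tr}B\bar B-\frac12(g_2^2\operatorname{Tr}B^2+g_1^2\operatorname{Tr}\bar B^2)}{\Delta^2},\\ \tilde{\mathcal B}&=\Big(m-\frac{g_2\,q^Tp}\Delta\Big)\Big(\bar m-\frac{g_1\,\bar q^T\bar p}\Delta\Big)+\frac{|w_1|^2|p|^2|q|^2+|w_2|^2|p^*q|^2}{\Delta^2}.\end{aligned}$$

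### B. The saddle manifold

Since $\Pi$ is a polynomial, the contours can be shifted. Put $f_{1,2}=\varphi\mp f_0-i\epsilon/2$ with real $\varphi,f_0$, and write

$$f_0=\sqrt R\,t,\qquad |w_1|^2=Rs',\qquad|w_2|^2=Rs .$$

Then $\Delta=(\epsilon/2-i\varphi)^2+R$. Apart from the normalized average over the phases of $w_1,w_2$, the Gaussian measure is

$$\frac{N^3}\pi\,e^{N\epsilon^2/4}\,e^{-N(R+\varphi^2-i\epsilon\varphi)}\,R^{3/2}\,dR\,d\varphi\,dt\,ds. \tag{7.4}$$

Let $\Phi=\ln\Delta-R-\varphi^2+i\epsilon\varphi$ and $R_1=\epsilon^2/4+\varphi^2+R$. Since $|\Delta|\le R_1$,

$$\operatorname{Re}\Phi\le\ln R_1-R_1+\epsilon^2/4\le-\sigma^2 .$$

Equality holds only on the sphere $\varphi=0$, $R=\sigma^2$ and at the two points $R=0$, $\varphi=\pm\sigma$. By Eq. (7.2) and the Gaussian decay, the complement of any fixed neighborhood of this set contributes an amount exponentially smaller than $e^{N\epsilon^2/2-N}$. In a small neighborhood $|\Delta|$ is close to one, so Eq. (7.3) applies.

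Near the two isolated points, $(\epsilon/2-i\varphi)^2$ stays away from the positive real axis. Hence $\operatorname{Re}\Phi\le-\sigma^2-c_0[(R_1-1)^2+R]$ for some $c_0>0$. The integral of $|e^{N(\Phi+\sigma^2)}|R^{3/2}$ over $R$ and $\varphi$ near these points is $O(N^{-3})$.

On the sphere $\Delta=1$, and near it

$$\Phi=-\sigma^2-2\varphi^2-\tfrac12(R-\sigma^2-i\epsilon\varphi)^2+\text{cubic terms}.$$

The real part of the quadratic form is negative definite for $|\epsilon|<2$. The functions $e^{\tilde\Xi}N^2\tilde{\mathcal B}$ are bounded and Lipschitz there, uniformly in $N$. We may therefore rescale $R-\sigma^2$ and $\varphi$ by $N^{-1/2}$ and use dominated convergence.

The resulting Gaussian integral equals $\pi/N$, so the isolated points are negligible. On the sphere $g_2=g$ and $g_1=\bar g$, which turns $\tilde\Xi$ and $\tilde{\mathcal B}$ into $\Xi$ and $\mathcal B$. Together with Eq. (7.4), the overall factor is $N^2\sigma^3e^{N\epsilon^2/2-N}$. This gives Eq. (3.10) and proves the Lemma.
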